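# On the distance from a nearly stationary process to a stationary one

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62M10; Secondary 62G15, 42A82.

*Key words and phrases.* covariance function, local stationarity, Toeplitz matrix, confidence bands.

**Abstract.** Suppose that $n$ observations have variances at most one and that their covariance at every lag is constant in time up to $\varepsilon$. We show that the covariances are then close to those of a stationary process, uniformly in $n$. For lags up to $n/3$, the worst distance over all $n$ is of order $\log^{-2}(1/\varepsilon)$, up to a factor $(\log\log(1/\varepsilon))^2$. For the full range of lags we prove a weaker uniform bound. We also consider Gaussian processes with nondegenerate standard errors and a covariance envelope bounded in $\ell^a$, $1\le a\le2$. If the covariances vary in time by less than one standard error, then at lags up to $n/3$ the distance is $O(n^{a/4})$ standard errors, and this exponent is sharp. As a result, a confidence band may cover all the true covariances and contain no stationary covariance function.

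## 1 Introduction

Consider zero mean observations $X_0,\dots,X_{n-1}$ with covariance matrix $V=(r_{s,t})$, and the empirical covariances

$$\widehat r_k=\frac1{n-k}\sum_{s=0}^{n-k-1}X_sX_{s+k},\qquad \sigma_k^2=\operatorname{Var}(\widehat r_k).$$

Giurcanu and Spokoiny (2002) built confidence bands from $\widehat r_k$ for Gaussian processes that are only approximately stationary. Their bounds involve the departure from stationarity

$$\delta_n=\inf_{\overline r}\ \max_{k<n}\ \max_s\ \sigma_k^{-1}|r_{s,s+k}-\overline r_k|,\tag{1.1}$$

where $\overline r$ runs over the covariance functions of stationary processes.

Two things are needed for $\delta_n$ to be small. Each diagonal of $V$ must be nearly constant, and it must be possible to choose these constants positive definite. Only the first requirement concerns variation in time. If the diagonals are exactly constant, the second follows from the Carathéodory–Toeplitz theorem. In this paper we ask whether the implication is stable: *is a process whose covariances hardly change in time close to a stationary process?*

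To make the question precise, put

$$\varepsilon_k=\tfrac12\big(\max_s r_{s,s+|k|}-\min_s r_{s,s+|k|}\big),\qquad d_K=\max_{0\le k\le K}\varepsilon_k,$$

$$D_K=\inf_{\overline r}\ \max_{0\le k\le K}\ \max_s|r_{s,s+k}-\overline r_k|,$$

with $\overline r$ as in (1.1). Clearly $d_K\le D_K$. For variances at most one there are two elementary bounds in the other direction. The biased averages $\overline r_k=n^{-1}\sum_sr_{s,s+k}$ give $D_K\le2d_K+K/n$. Adding a multiple of the identity gives $D_{n-1}\le(n+1)d_{n-1}$. Neither bound tends to zero in the statistically natural case where $K$ is proportional to $n$ and $d_K$ is of order $n^{-1/2}$.

Related questions have been studied in several settings. The models of Priestley (1965) and Dahlhaus (1997) start from a time varying spectrum, so a stationary approximation is part of the assumptions. On the whole of $\mathbb Z$, or on any amenable group, one can average with an invariant mean. This device underlies the stability theorems of Kazhdan (1982) and De Chiffre, Ozawa and Thom (2019), but it is not available on an interval whose length is comparable to the lags. Georgiou (2007) computes positive Toeplitz approximations by convex optimization, and notes that the least squares Toeplitz fit to a covariance matrix may be indefinite.

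By duality, our question concerns the Fejér–Riesz factorization with control of the $\ell^1$ norm of the coefficients. Degree-free control is known to be problematic here. Spectral factorization becomes unstable as the degree grows (Boche and Pohl, 2007), and inversion in the Wiener algebra is not norm controlled (Nikolski, 1999). We know of no earlier bound on $D_K$ that tends to zero with $d_K$ uniformly in $n$ when $K$ is proportional to $n$.

We prove that such a bound exists, and that for $K=[n/3]$ the optimal one is logarithmic with exponent 2. If the covariances have an envelope in $\ell^a$, $1\le a<2$, it improves to a power, whose exponent we also determine. Two points are left open: a factor $(\log\log(1/\varepsilon))^2$ in the logarithmic rate, and the exact rate for $K=n-1$.

One upper bound uses the Schur complement approach to factorization, see Dritschel and Rovnyak (2009). In the lower bounds, a signed measure is lifted to a product space so that all its Fourier coefficients become small. This idea is borrowed from the pattern matrix method of Sherstov (2011).

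Section 2 treats general covariance matrices and Section 3 those with a summable envelope. The consequences for $\delta_n$ and for confidence bands are drawn in Sections 4 and 5. All proofs are in Section 6. The letters $c,C,\varepsilon_*$ denote positive constants, which are absolute unless stated otherwise.

## 2 Some properties of $D_K$ in the general case

In this section $V$ is any real positive semidefinite $n\times n$ matrix with

$$r_{s,s}\le1,\qquad s=0,\dots,n-1.\tag{2.1}$$

We take $0<\varepsilon\le\varepsilon_*$ with $\varepsilon_*$ sufficiently small, and write $\Lambda=\log(1/\varepsilon)$.

**Theorem 2.1.** *Assume (2.1). Let $1\le K<n$ and $\kappa=n/(n-K)$. If $d_K\le\varepsilon$, then*

$$D_K\le C\left(\frac{\log(\kappa\Lambda)}{\Lambda}\right)^2 .$$

This bound deteriorates for the very last lags. A different argument covers them too.

**Theorem 2.2.** *Assume (2.1). If $d_{n-1}\le\varepsilon$, then*

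$$D_{n-1}\le C\left(\frac{\log\log\Lambda}{\log\Lambda}\right)^2 .$$

The next result shows that the power of $\Lambda$ in Theorem 2.1 cannot be improved.

**Theorem 2.3.** *For every $n\ge\exp(C\Lambda\log\Lambda)$ there is a covariance matrix satisfying (2.1) with*

$$d_{n-1}\le\varepsilon\qquad\text{and}\qquad D_{[n/3]}\ge c\Lambda^{-2}.$$

Let $\omega(\varepsilon)$ be the supremum of $D_{[n/3]}$ over all $n$ and all $V$ satisfying (2.1) and $d_{[n/3]}\le\varepsilon$. Theorems 2.1 and 2.3 give

$$\frac{c}{\log^2(1/\varepsilon)}\le\omega(\varepsilon)\le C\,\frac{(\log\log(1/\varepsilon))^2}{\log^2(1/\varepsilon)} .$$

## 3 Some properties of $D_K$ in the summable case

Define the envelope $r_k^*=\max_s|r_{s,s+|k|}|$ for $|k|<n$, and let $\|r^*\|_a$ be its $\ell^a$ norm.

**Proposition 3.1.** *For every covariance matrix and every $K<n$,*

$$D_K\le d_K+\Big(\frac n{n-K}\sum_{|k|\le K}\varepsilon_k^2\Big)^{1/2}.$$

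*In particular, for $n\ge3$, $K=[n/3]$ and $1\le a\le2$,*

$$D_K\le3\sqrt n\,d_K,\qquad D_K\le3\|r^*\|_a^{a/2}\,d_K^{\,1-a/2}.\tag{3.1}$$

**Theorem 3.2.** *Fix $1\le a\le2$ and $\alpha>0$. For all large $n$ there are $n\times n$ covariance matrices with $\|r^*\|_a\le80$ such that*

$$\sqrt n\,d_{n-1}\to0\qquad\text{and}\qquad D_{[n/3]}\ge n^{a/4-1/2-\alpha}.$$

*The corresponding Gaussian vectors satisfy $\sigma_k^2\ge1/(n-k)$ for all $k<n$.*

Hence the exponent $1-a/2$ in (3.1) is optimal. The case $a=2$ also shows that $\sqrt n$ in (3.1) cannot be replaced by a smaller power of $n$.

**Remark 3.1.** The accuracy $n^{-1/2}$ of the empirical covariances is the critical scale. Variation in time of order $o(n^{-1/2})$ always forces $D_{[n/3]}\to0$, but the convergence can be slower than any prescribed power of $n$.

## 4 The departure from stationarity $\delta_n$

From now on the observations are Gaussian. Let $\delta_{n,K}$ be (1.1) with the maximum restricted to $k\le K$, so that $\delta_{n,K}\le\delta_n$. The variation in time, measured in standard errors, is

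$$\delta_n^0=\max_{k<n}\varepsilon_k/\sigma_k .$$

This is the value of (1.1) when $\overline r$ may be any real sequence. We use the nondegeneracy condition

$$\sigma_k^2\ge s_0^2/(n-k),\qquad k\le K,\tag{4.1}$$

which Giurcanu and Spokoiny impose with $K=[n/3]$. They also assume that $\sum|k|(r_k^*)^2$ is finite. When this sum is bounded, simple averaging suffices.

**Proposition 4.1.** *If (4.1) holds and $\sum_k|k|(r_k^*)^2\le C_1$, then $\delta_{n,K}\le2\delta_n^0+\sqrt{C_1}/s_0$.*

Without the weight $|k|$, the two quantities can be far apart.

**Theorem 4.2.** *Let $1\le a\le2$, $\|r^*\|_a\le C_0$ and $\delta_n^0\le1$. The following bounds hold for large $n$, with $C$ depending only on $C_0$ and $s_0$.*

*(i) If (4.1) holds with $K=[n/3]$, then $\delta_{n,[n/3]}\le Cn^{a/4}$.*

*(ii) If (4.1) holds with $K=n-1$, then $\delta_n\le C\sqrt n\,(\log\log n/\log n)^2$.*

**Theorem 4.3.** *Fix $1\le a\le2$ and $\alpha>0$. For all large $n$ there are zero mean Gaussian vectors with $\|r^*\|_a\le80$ and $1\le(n-k)\sigma_k^2\le C$ for all $k<n$, such that*

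$$\delta_n^0\to0\qquad\text{and}\qquad\delta_n\ge\delta_{n,[n/3]}\ge n^{a/4-\alpha}.$$

**Remark 4.1.** For $a=1$ these covariances are absolutely summable, uniformly in $n$, and they vary in time by a vanishing fraction of a standard error. Still, every stationary covariance function is almost $n^{1/4}$ standard errors away. The laws depend on $n$. They do not conflict with the theorems of Giurcanu and Spokoiny, but they show that the weighted condition in Proposition 4.1 cannot be replaced by absolute summability.

## 5 Confidence bands for the covariance function

**Theorem 5.1.** *Take the Gaussian vectors of Theorem 4.3 with $\alpha<a/4$, and let $10\log n\le\lambda<\frac12n^{a/4-\alpha}$. For large $n$, with probability at least $1-1/n$, the intervals*

$$I_k=[\widehat r_k-\lambda\sigma_k,\ \widehat r_k+\lambda\sigma_k],\qquad k\le[n/3],$$

*have the following two properties. Each $I_k$ contains $r_{s,s+k}$ for every $s$. No stationary covariance function satisfies $\overline r_k\in I_k$ for all $k\le[n/3]$.*

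So if no stationary model fits inside a confidence band, one cannot conclude that some covariance has changed by a significant amount.

## 6 Proofs

For $f(\theta)=\sum f_ke^{ik\theta}$ put $\|f\|_A=\sum|f_k|$. This norm is submultiplicative and dominates $\|f\|_\infty$. We use the same notation for functions on $\mathbb Z_N$ expanded in characters. For an even real sequence $\gamma$ put $\langle f,\gamma\rangle=\sum f_k\gamma_k$. Let $\mathcal P_K$ be the set of even nonnegative trigonometric polynomials of degree at most $K$ with $\|p\|_A\le1$.

**Lemma 6.1.** *If $|r_{s,t}-\gamma_{s-t}|\le\varepsilon$ whenever $|s-t|\le K$, then $D_K$ differs by at most $\varepsilon$ from $\sup_{p\in\mathcal P_K}(-\langle p,\gamma\rangle)$.*

*Proof.* By Herglotz' theorem, the stationary covariance functions restricted to $|k|\le K$ form the cone of nonnegative mixtures of the sequences $(\cos k\theta)_k$. The distance from $\gamma$ to this cone in the maximum norm is within $\varepsilon$ of $D_K$. By the Hahn–Banach theorem, this distance is the supremum of $-\langle p,\gamma\rangle$ over functionals of norm at most one that are nonnegative on the cone. These functionals form $\mathcal P_K$. ∎

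In the upper bounds, $\gamma_k$ is the midpoint of the range of the $k$-th diagonal of $V$. If a symmetric matrix $Q$ vanishes for $|s-t|>K$ and its $k$-th diagonal sums to $f_k$ for each $k$, then

$$\langle f,\gamma\rangle=\operatorname{tr}(QV)-\sum_{s,t}Q_{s,t}(r_{s,t}-\gamma_{s-t}).\tag{6.1}$$

**Lemma 6.2.** *Let $0<\tau\le\eta\le1/2$ and $m=\eta^{-1/2}\log(1/\tau)$. Each of the functions $1/x$ and $\log x$ is approximated within $\tau$ on $[\eta,2]$ by a real polynomial $\phi(x)=\sum\phi_jx^j$ of degree at most $Cm$ with $\sum|\phi_j|2^j\le e^{Cm}$.*

*Proof.* Both functions are analytic and bounded by $C/\eta$ inside the ellipse with foci $\eta$ and $2$ passing through $\eta/2$. By Bernstein's estimate (Trefethen, 2013, Theorem 8.1), their Chebyshev coefficients on $[\eta,2]$ are at most $C\eta^{-1}(1+\sqrt\eta)^{-j}$ in modulus. Truncation at degree $Cm$ therefore gives accuracy $\tau$. By the three-term recurrence, the weighted coefficient sum of the $j$-th Chebyshev polynomial of $[\eta,2]$ is at most $11^j$. Since $\eta^{-1}\le e^m$, the last bound follows. ∎

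### Proof of Theorem 2.1

Fix $p\in\mathcal P_K$ and $0<\eta\le1/2$, and put $f=p+\eta$ and $l=n-K$. The operator $T=(f_{s-t})$ on $\ell^2(\mathbb Z)$ has spectrum in $[\eta,2]$ and absolute row sums at most 2. Let $T_-$ be its block with negative row and column indices. Let $H$ be its block with negative row indices and columns $0,\dots,K-1$.

For a symmetric $K\times K$ matrix $B$, let $B^{[j]}$ be the $n\times n$ matrix that carries $B$ in rows and columns $j,\dots,j+K-1$ and is zero elsewhere. Define

$$Q(B)=l^{-1}\big(G-B^{[0]}+B^{[l]}\big),\qquad G_{s,t}=f_{s-t}\mathbf 1\{\min(s,t)<l\},\quad0\le s,t<n.$$

For every $B$, this matrix vanishes for $|s-t|>K$ and its $k$-th diagonal sums to $f_k$.

We claim that $Q(S)$ is positive semidefinite for $S=H^\top T_-^{-1}H$. Let $\Pi_j$ be the projection on the coordinates below $j$, and put

$$L_j=T\Pi_j(\Pi_jT\Pi_j)^{-1}\Pi_jT,$$

with the inverse taken on the range of $\Pi_j$. Then $T^{-1/2}L_jT^{-1/2}$ is the orthogonal projection on the range of $T^{1/2}\Pi_j$, so $L_j$ increases with $j$. The matrix $L_j$ agrees with $T$ where $\min(s,t)<j$. Its only other nonzero entries form a copy of $S$ at the indices $j,\dots,j+K-1$. Hence $L_l-L_0$ is $lQ(S)$ padded with zeros, which proves the claim.

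Now let $\phi$ approximate $1/x$ as in Lemma 6.2 with $\tau=\eta/\kappa$, and take $B=H^\top\phi(T_-)H$. The operator norm of $B-S$ is at most $4\tau$, so

$$\operatorname{tr}(Q(B)V)\ge-8\tau l^{-1}\operatorname{tr}V\ge-8\eta .$$

The absolute row sums of $B$ are at most $4e^{Cm}$, so $\sum|Q(B)_{s,t}|\le10\kappa e^{Cm}$. By (6.1) and $\gamma_0\le1$,

$$-\langle p,\gamma\rangle\le9\eta+10\varepsilon\kappa e^{Cm}.$$

Choose $\eta=(C_*\log(\kappa\Lambda)/\Lambda)^2$ with a large constant $C_*$. If $\eta>1/2$, the theorem follows from $D_K\le1$. Otherwise $\log\kappa\le m\le2\Lambda/C_*$, and hence $\kappa e^{Cm}\le\varepsilon^{-1/2}$. Lemma 6.1 gives $D_K\le9\eta+10\sqrt\varepsilon+\varepsilon\le C\eta$. ∎

### Proof of Theorem 2.2

We may assume $K=n-1\ge1$. A compactly supported Lipschitz function $\psi$ has an integrable Fourier transform. Therefore the multiplier $f_k\mapsto\psi(k/x)f_k$ is bounded in the uniform norm, by a constant independent of $x>0$. Also, every $q=\sum_{s=0}^Kq_se^{is\theta}$ satisfies

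$$\langle|q|^2,\gamma\rangle=\sum q_s\overline{q_t}\,\gamma_{s-t}\ge-\varepsilon\|q\|_A^2.\tag{6.2}$$

*Step 1: uniformly small polynomials.* The function $\nu(\theta)=n^{-1}\sum r_{s,t}e^{i(s-t)\theta}$ is nonnegative and has mean at most one. Its coefficients are $(1-|k|/n)\widetilde\gamma_k$, where $\widetilde\gamma_k$ is the average of the $k$-th diagonal of $V$. Apply a multiplier with $\psi(x)=1/(1-|x|)$ on $[-3/4,3/4]$ and integrate against $\nu$. Since $|\widetilde\gamma_k-\gamma_k|\le\varepsilon$, this gives

$$|\langle f,\gamma\rangle|\le C\|f\|_\infty+\varepsilon\|f\|_A\qquad\text{if }\deg f\le3n/4.\tag{6.3}$$

Let $b$ be real valued, of degree at most $K$, with $\|b\|_\infty\le\eta$. Put $b_+=\sum\psi(k/n)b_ke^{ik\theta}$, where now $0\le\psi\le1$, $\psi=0$ on $(-\infty,1/4]$ and $\psi=1$ on $[1/2,1]$. Then

$$b=\eta^{-1}|\eta+b_+|^2+b',\qquad b'=b-2\operatorname{Re}b_+-\eta-\eta^{-1}|b_+|^2 .$$

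Here $\deg b'\le3n/4$ and $\|b'\|_\infty\le C\eta$. By (6.2) and (6.3),

$$\langle b,\gamma\rangle\ge-C\eta-3\varepsilon\eta^{-1}(\eta+\|b\|_A)^2.\tag{6.4}$$

*Step 2: an approximate factor.* Fix $p\in\mathcal P_K$ and a small $\eta$, and put $f=p+\eta$. Let $\phi$ approximate $\log x$ as in Lemma 6.2 with $\tau=\eta^2$. Then $w=\phi(f)$ has degree at most $CmK$, and $\|w\|_A\le U:=e^{Cm}$. Put

$$v=w_0/2+\sum_{k>0}w_ke^{ik\theta},\qquad g=e^v,\qquad h=fe^{-\overline v}.$$

We have $g_k=0$ for $k<0$ and $h_k=0$ for $k>K$. Moreover $\|g\|_A\le e^U$ and $\|h\|_A\le2e^U$. Since $|g|^2=e^w$ and $h=gfe^{-w}$,

$$\big\||g|^2-f\big\|_\infty+\|h-g\|_\infty\le C\eta^2 .$$

The terms $v^j/j!$ with $j>10U$ have total $A$-norm at most $e^{-U}\le\eta^2$. Hence $\sum_{k>R}|g_k|\le\eta^2$ for some $R=2^JK$ with $J\le Cm$.

Let $\lambda$ be the trapezoidal function that equals 1 on $[K,R]$ and vanishes outside $(0,2R)$. It is a sum of $J+1$ triangular functions with peaks at $K,2K,\dots,R$, each a dilate of one of two fixed shapes. Its multiplier norm is therefore at most $Cm$. The function

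$$g+\sum_k\lambda(k)(h_k-g_k)e^{ik\theta}$$

has zero coefficients for $k<0$ and for $K<k\le R$. Its coefficients with $k>R$ have absolute sum at most $\eta^2$. Let $q$ be its part with $0\le k\le K$. Then $\|q\|_A\le3e^U$ and $\|q-g\|_\infty\le Cm\eta^2$.

*Step 3.* Since $m\eta\to0$ as $\eta\to0$, the polynomial $b=f-|q|^2$ satisfies $\|b\|_\infty\le\eta$ for small $\eta$. Also $\|b\|_A\le11e^{2U}$. By (6.2) and (6.4),

$$-\langle p,\gamma\rangle\le C\eta+C\varepsilon\eta^{-1}e^{4U}.$$

For $\eta=(C_*\log\log\Lambda/\log\Lambda)^2$ we have $m\le4\log\Lambda/C_*$. So $U\le\sqrt\Lambda$ if $C_*$ is large, and the last term is then at most $\eta$ for $\varepsilon\le\varepsilon_*$. Lemma 6.1 completes the proof. ∎

### Proof of Proposition 3.1

Let $p\in\mathcal P_K$. By the Fejér–Riesz theorem, $p=|\sum_{s=0}^Kq_se^{is\theta}|^2$ with real $q_s$. For $0\le j<l=n-K$, let $q^{(j)}\in\mathbb R^n$ be this coefficient vector shifted by $j$. The matrix $Q=l^{-1}\sum_jq^{(j)}q^{(j)\top}$ is positive semidefinite and satisfies (6.1) with $f=p$. Moreover

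$$\sum_{s,t}Q_{s,t}^2=l^{-2}\sum_{j,j'}p_{j-j'}^2\le1/l .$$

The Cauchy–Schwarz inequality gives $-\langle p,\gamma\rangle\le(nl^{-1}\sum_{|k|\le K}\varepsilon_k^2)^{1/2}$, and Lemma 6.1 gives the first assertion. For (3.1), use $\varepsilon_k\le\min(d_K,r_k^*)$ and $d_K\le\|r^*\|_a$. ∎

### A construction for the lower bounds

**Lemma 6.3.** *There is an absolute constant $\xi_0\in(0,1)$ with the following property. Let $u:\mathbb Z_N\to\mathbb Z$ satisfy $\|u\|_A\le L$, where $L\ge1$. Let $w$ be a probability on $\mathbb Z_N$ with $w(u=v)\le2w(u=0)$ for all $v\in\mathbb Z$, and put*

$$\Phi=\max_{k\in\mathbb Z_N}\ \max_{\xi_0\le|\xi|\le\pi}\Big|\sum_jw_j\,e^{i\xi u_j+2\pi ijk/N}\Big| .$$

*For every $n\ge CNL^2$ there are a covariance matrix satisfying (2.1), an even sequence $\gamma$ and a polynomial $p\in\mathcal P_{[0.3n]}$ such that*

$$|r_{s,t}-\gamma_{s-t}|\le L\Phi,\qquad\langle p,\gamma\rangle\le-cL^{-2},\qquad\|r^*\|_2^2\le nL\max_jw_j .$$

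*In addition, $p$ vanishes at all multiples of $2\pi/M$ for some integer $M\in[n/40,n/20]$.*

*Proof.* We superpose $N$ nonstationary narrow band components. Their nonstationary parts nearly cancel, while the sum of their stationary parts is not positive definite. The absolute constants $\tau,b,\beta,\xi_0$ are chosen in this order.

*Step 1: three kernels.* For a signed measure $\mu$ on $\mathbb R$ write $\widehat\mu(y)=\int e^{ixy}\mu(dx)$, and let $\Delta_x$ be the unit mass at $x$. Fix a smooth compactly supported $\chi$ equal to 1 on $[0,40]$. For $0<\tau<1/2$ we can write

$$\chi(y)\sin\tau y=\int e^{ixy}\varphi(x)\,dx,$$

where $\varphi$ is a Schwartz function and $\|\varphi\|_1\le C\tau$. Fix $\tau$ so small that $\nu(dx)=2\|\varphi\|_1|\varphi(x)|\,dx$ has mass at most $1/4$. Put $\mu_0=\nu-\frac12(\Delta_\tau+\Delta_{-\tau})$. By the Cauchy–Schwarz inequality, the kernel

$$\widehat\mu_0(y-y')+\cos\tau(y+y')=\widehat\nu(y-y')-2\sin\tau y\,\sin\tau y'\tag{6.5}$$

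is positive semidefinite on $[0,40]$.

For integers $v\ge1$ put $\mu_v=\frac12(b\Delta_\tau+b^{-1}\Delta_{-\tau})$, where $b>1$. For $v\le-1$ interchange $b$ and $b^{-1}$. For $v\ne0$ and either sign, the kernel

$$\widehat\mu_v(y-y')\pm\cos\tau(y+y')\tag{6.6}$$

is positive semidefinite. Indeed, for $v\ge1$ it equals $\frac12\zeta(y)\overline{\zeta(y')}$ with $\zeta(y)=b^{1/2}e^{i\tau y}\pm b^{-1/2}e^{-i\tau y}$, and the case $v\le-1$ is the same.

*Step 2: a test function.* With $z=\sin x/\sin\tau$, define

$$P(v,x)=\cos^2(x/2)\Big\{1-\tfrac34(3z-z^3)\,v+\big(\tfrac12+(1-z^2)^2\big)v^2\Big\}.$$

This is a trigonometric polynomial of degree at most 5 in $x$, and it is nonnegative for *integer* $v$. Indeed, if $|z|\le2$, then $|3z-z^3|\le2$ and the braces are at least $(|v|-1)(|v|-2)/2\ge0$. If $|z|>2$, then $\frac34|3z-z^3|\le(1-z^2)^2$ and $|v|\le v^2$.

Since $P(0,x)=\cos^2(x/2)$, we have $\int P(0,x)\,d\mu_0\le\frac14-\cos^2(\tau/2)\le-\frac12$. Next, $P(v,\tau)=0$ for $v=1,2$, and $P(v,-\tau)=0$ for $v=-1,-2$. So $\int P(v,x)\,d\mu_v\le C/b$ for $|v|=1,2$. For $|v|\ge3$ this integral is at most $Cbv^2$. Here $C$ depends only on $\tau$. Fix $b$ and then $\beta>0$ such that $6C/b+Cb\beta\le1/4$.

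*Step 3: signed weights.* Let $\chi_1$ be smooth and even, with $\mathbf 1_{[-1,1]}\le\chi_1\le\mathbf 1_{[-2,2]}$. Let $H$ be the probability density on $[-\pi,\pi]$ proportional to $(1-\cos\xi)^2(1-\chi_1(\xi/\xi_0))$, and put $h(v)=\int e^{i\xi v}H(\xi)\,d\xi$.

As $\xi_0\to0$, $H$ converges to $(1-\cos\xi)^2/(3\pi)$ in $C^3$ of the circle. Hence $h$ converges in the norm $\sum(1+v^2)|h(v)|$. The limit takes the values $1,-2/3,1/6$ at $|v|=0,1,2$ and vanishes elsewhere. We can thus fix $\xi_0$ such that

$$h(0)=1,\qquad|h|\le1,\qquad\sum_v|h(v)|\le3,\qquad\sum_{|v|\ge3}v^2|h(v)|\le\beta/2 .$$

Put $\rho_j=h(u_j)w_j/w(u=0)$. On $\{u=0\}$ these weights are nonnegative and sum to one. Moreover $\sum|\rho_j|\le6$ and $\sum_{|u_j|\ge3}|\rho_j|u_j^2\le\beta$. By Step 2,

$$\sum_j|\rho_j|\int P(u_j,x)\,\mu_{u_j}(dx)\le-1/4.\tag{6.7}$$

Since $|u|\le L$, we have $w(u=0)\ge1/(6L)$. As $H$ vanishes on $[-\xi_0,\xi_0]$, it follows that

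$$\max_k\Big|\sum_j\rho_je^{2\pi ijk/N}\Big|\le6L\Phi,\qquad\max_j|\rho_j|\le6L\max_jw_j.\tag{6.8}$$

*Step 4: the matrix.* Put $\theta_j=2\pi(j+1/4)/N$ for $0\le j<N$. Let $M\in[n/40,n/20]$ be an odd multiple of $2N$, so that $M\theta_j\equiv\pi\pmod{2\pi}$. Define

$$r_{s,t}=\operatorname{Re}\sum_je^{i\theta_j(s-t)}\Big\{|\rho_j|\,\widehat\mu_{u_j}\Big(\frac{s-t}M\Big)+\rho_j\cos\frac{\tau(s+t)}M\Big\}.$$

By (6.5) and (6.6) this is a covariance matrix, and its entries are bounded by an absolute constant. By (6.8), $|r_{s,t}-\gamma_{s-t}|\le6L\Phi$, where

$$\gamma_k=\sum_j|\rho_j|\int\cos\big(k(\theta_j+x/M)\big)\,\mu_{u_j}(dx).$$

Divide the indices with $\rho_j\neq0$ into at most five classes $I$ according to the signs of $u_j$ and $\rho_j$. Within a class, the braces equal $|\rho_j|$ times one bounded kernel. Hence

$$r_k^*\le C\sum_I\Big|\sum_{j\in I}|\rho_j|e^{2\pi ijk/N}\Big| .$$

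Parseval's identity over each period of length $N$ gives $\|r^*\|_2^2\le Cn\sum\rho_j^2\le CnL\max_jw_j$.

*Step 5: the polynomial.* Let $F(\theta)=\big(\sin(2N\theta)/(4N\sin(\theta/2))\big)^2$, and put

$$R(\theta,x)=\sum_j\big[F(\theta-\theta_j)P(u_j,x)+F(\theta+\theta_j)P(u_j,-x)\big],\qquad p(\theta)=R(\theta,M\theta-\pi).$$

Then $p$ is even and nonnegative, and its degree is at most $5M+4N\le0.3n$. It vanishes at the multiples of $2\pi/M$ because $P(v,\pi)=0$. The kernel $F$ equals 1 at zero and vanishes at the other multiples of $2\pi/(4N)$ on the circle. So $R(\theta_j,x)=P(u_j,x)$.

If $f$ is a character of $\mathbb Z_N$, then $\sum_jf(j)F(\theta\mp\theta_j)$ has at most eight nonzero coefficients, each of modulus at most $1/4$. Since $P$ is quadratic in $v$ and $\|u^2\|_A\le L^2$, the Fourier coefficients of $R$ have absolute sum at most $CL^2$. Consequently $\|p\|_A\le CL^2$ and $|\partial R/\partial\theta|\le CNL^2$. Thus

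$$|p(\theta_j+x/M)-P(u_j,x)|=|R(\theta_j+x/M,x)-R(\theta_j,x)|\le CNL^2|x|/M .$$

The three measures $\mu_v$ have finite absolute first moments. If $n/(NL^2)$ exceeds a sufficiently large constant, (6.7) therefore yields

$$\langle p,\gamma\rangle=\sum_j|\rho_j|\int p(\theta_j+x/M)\,\mu_{u_j}(dx)\le-1/8 .$$

It remains to divide $p$ by $CL^2$, and to divide $V$ and $\gamma$ by a large absolute constant. ∎

### Proof of Theorem 2.3

Let $q_1,\dots,q_m$ be the first $m\ge2$ primes greater than 3. Their product $N$ is at most $e^{Cm\log m}$. Identify $\mathbb Z_N$ with $\prod_l\mathbb Z_{q_l}$. Let $w$ be uniform on $\{0,1,2,3\}^m$, and put

$$u_j=\sum_{l=1}^m\big(\mathbf 1\{j_l=2\}-\mathbf 1\{j_l=3\}\big).$$

Each indicator has $A$-norm one, so we may take $L=2m$. Under $w$, the variable $u+m$ is binomial with parameters $(2m,1/2)$, so zero is the most likely value of $u$. The sum defining $\Phi$ factorizes over the coordinates. Hence $\Phi\le\vartheta^m$, where

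$$\vartheta=\max_{|z|=1,\ \xi_0\le|\xi|\le\pi}\tfrac14\big|1+z+e^{i\xi}z^2+e^{-i\xi}z^3\big| .$$

The value 1 would require $z=1$ and $e^{i\xi}=1$, so $\vartheta<1$.

Choose $m=\lceil C\Lambda\rceil$ such that $2m\vartheta^m\le\varepsilon$. For $n\ge\exp(C\Lambda\log\Lambda)$, Lemmas 6.3 and 6.1 give $d_{n-1}\le\varepsilon$ and $D_{[n/3]}\ge c(2m)^{-2}-\varepsilon$. This proves the theorem for $\varepsilon\le\varepsilon_*$. ∎

### Proof of Theorem 3.2

We may assume $\alpha<1/4$. Fix $m$ with $6/(m+3)<\alpha$, and put

$$J=[n^{1-a/2}],\qquad n'=\lceil n/J\rceil,\qquad q=(n')^{1/(m+3)}.$$

Then $n^{a/2}\le n'\le\min(n,3n^{a/2})$. All estimates below are for large $n$.

*Step 1: choice of $u$.* By Bertrand's postulate there are primes $q_l\in(2^lq,2^{l+1}q]$ for $l=1,\dots,m$. Their product satisfies $q^m\le N=O(q^m)$. Choose $B=\lceil C\log q\rceil$ with $\cos^{2B}(\xi_0/2)\le1/q$. Let the values $g_l(z)+B$, $z\in\mathbb Z_{q_l}$, be independent and binomial with parameters $(2B,1/2)$. With positive probability, for all $l$, $k$ and $\xi$,

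$$\Big|q_l^{-1}\sum_ze^{i\xi g_l(z)+2\pi izk/q_l}-\mathbf 1\{k=0\}\cos^{2B}(\xi/2)\Big|\le q^{-1/2}\log q.\tag{6.9}$$

Indeed, for fixed $l,k,\xi$, Hoeffding's inequality bounds the probability of half this deviation by $4e^{-c\log^2q}$. Take a union bound over $l$, $k$ and a grid of mesh $1/q$ in $\xi$, and use that the left side is $2B$-Lipschitz in $\xi$.

Fix such functions $g_l$. Let $w$ be uniform on $\mathbb Z_N$ and put $u_j=\sum_lg_l(j_l)$. By Parseval's identity $\|g_l\|_A\le B\sqrt{q_l}$, so we may take $L=q$. By (6.9),

$$\Phi\le(2q^{-1/2}\log q)^m\le q^{1-m/2}.$$

Also by (6.9), the characteristic function of $u$ is within $mq^{-1/2}\log q$ of $\cos^{2Bm}(\xi/2)$. So the probabilities $w(u=v)$ are within the same distance of those of a centred binomial law. The largest of the latter is at zero and is at least $1/(2Bm+1)$. Hence $w(u=v)\le2w(u=0)$ for all $v$.

Since $NL^2=o(n')$, Lemma 6.3 provides a matrix $V'$ of size $n'$, together with $\gamma$, $p$ and $M$, such that

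$$|V'_{s,t}-\gamma_{s-t}|\le q^{7/2}(n')^{-1/2},\qquad\langle p,\gamma\rangle\le-cq^{-2}.$$

The envelope of $V'$ has $\ell^2$ norm at most $q^2$.

*Step 2: scaling and interleaving.* Put

$$\lambda=q^{-4}(n')^{1/2-1/a},\qquad V''_{s,t}=\lambda V'_{s,t}+\mathbf 1\{M\mid s-t\}.$$

The second term is the covariance of a periodic stationary process and has at most 79 nonzero diagonals. Its pairing with $p$ is $M^{-1}\sum_{j<M}p(2\pi j/M)=0$. By Hölder's inequality, the envelope of $\lambda V'$ has $\ell^a$ norm at most $\lambda(2n')^{1/a-1/2}q^2\le1$.

Take independent zero mean Gaussian vectors $Y^{(0)},\dots,Y^{(J-1)}$ with covariance $V''$. Set $X_{Js+j}=Y^{(j)}_s$ and keep the first $n$ variables. Their envelope satisfies $\|r^*\|_a\le80$. Define $\gamma'_{Jk}=\lambda\gamma_k+\mathbf 1\{M\mid k\}$, and let $\gamma'$ vanish off the multiples of $J$. Then

$$|r_{s,t}-\gamma'_{s-t}|\le q^{-1/2}(n')^{-1/a}\le q^{-1/2}n^{-1/2},$$

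so $\sqrt n\,d_{n-1}\to0$.

The polynomial $p(J\theta)$ has degree at most $0.3(n+J)\le n/3$, and its pairing with $\gamma'$ is at most $-c\lambda q^{-2}$. By Lemma 6.1,

$$D_{[n/3]}\ge cq^{-6}n^{a/4-1/2}-n^{-1/2}\ge n^{a/4-1/2-\alpha}.$$

*Step 3: the variances.* Write $\widehat r_k=X^\top A_kX$ with $A_k$ symmetric. For Gaussian observations,

$$\sigma_k^2=2\operatorname{tr}(A_kVA_kV)=\frac1{(n-k)^2}\sum_{s,t=0}^{n-k-1}\big(r_{s,t}r_{s+k,t+k}+r_{s,t+k}r_{s+k,t}\big).\tag{6.10}$$

The trace does not decrease when a positive semidefinite matrix is added to $V$. Our $V$ dominates the covariance matrix $(\mathbf 1\{JM\mid s-t\})$ in this sense. That matrix has nonnegative entries and unit diagonal, so (6.10) gives $\sigma_k^2\ge1/(n-k)$. ∎

### Proof of Proposition 4.1

The sequence $\overline r_k=(1-|k|/n)\widetilde\gamma_k$, extended by zero, is a covariance function. Indeed, it is the coefficient sequence of the nonnegative function $\nu$ from the proof of Theorem 2.2. It satisfies

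$$|r_{s,s+k}-\overline r_k|\le2\varepsilon_k+kr_k^*/n\le2\varepsilon_k+\sqrt{C_1/n}.$$

Divide by $\sigma_k$ and use (4.1). ∎

### Proof of Theorems 4.2 and 4.3

By (6.10) and the Cauchy–Schwarz inequality, as in Proposition 3.1 of Giurcanu and Spokoiny (2002),

$$\sigma_k^2\le2\|r^*\|_2^2/(n-k)\le2\|r^*\|_a^2/(n-k).\tag{6.11}$$

Theorem 4.3 follows from (6.11) and Theorem 3.2 applied with $\alpha/2$.

Under the assumptions of Theorem 4.2, (6.11) gives $d_K\le C(n-K)^{-1/2}$. Also (4.1) gives $\delta_{n,K}\le\sqrt nD_K/s_0$. Part (i) now follows from (3.1).

For (ii), take $l=\lceil n/\log^4n\rceil$ and $K=n-l$. Apply Theorem 2.1 to $V/C_0$ with $\varepsilon=n^{-1/3}$. It yields a stationary covariance function with

$$|r_{s,s+k}-\overline r_k|\le C(\log\log n/\log n)^2,\qquad k\le K,$$

and $\sigma_k^{-1}\le\sqrt n/s_0$ for these lags. For $k>K$ the difference is bounded, because $|\overline r_k|\le\overline r_0\le C$. For those lags $\sigma_k^{-1}\le\sqrt l/s_0\le C\sqrt n/\log^2n$. ∎

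### Proof of Theorem 5.1

The variable $Z_k=(\widehat r_k-\boldsymbol E\widehat r_k)/\sigma_k$ has the form $\sum a_j(\xi_j^2-1)$, with independent standard normal $\xi_j$ and $2\sum a_j^2=1$. Hence $\boldsymbol Ee^{\pm Z_k/4}\le e^{1/16}$ and $\boldsymbol P(|Z_k|\ge x)\le3e^{-x/4}$. So for large $n$, with probability at least $1-1/n$, we have $|Z_k|\le\lambda-2$ for all $k$.

Since $|\boldsymbol E\widehat r_k-r_{s,s+k}|\le2\delta_n^0\sigma_k\le2\sigma_k$, on this event each $I_k$ contains every $r_{s,s+k}$. If the band also contained a stationary covariance function, we would get $\delta_{n,[n/3]}\le2\lambda<n^{a/4-\alpha}$. This contradicts Theorem 4.3. ∎
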